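# Equivariant Universality Costs More than Invariant Universality: Optimality of the Stabilizer Decomposition

Claude

*Autonomous unpublished manuscript*

## Abstract

Sannai, Takai and Cordonnier build universal equivariant networks by running one copy of an invariant network for each output coordinate. This multiplies the size of the hidden orbits by the size of an output orbit. We prove that this factor cannot be avoided. We construct permutation groups with largest orbit of size $M$ for which invariant networks with hidden orbits of size at most $3M$ are universal, while universal equivariant networks need hidden orbits of size at least $M^2/27$. Below this threshold, some $1$-Lipschitz equivariant map is approximated no better than by a constant, whatever the depth, width, activation and hidden permutation actions. For tensor networks we obtain an exact result. For every $k\ge2$, there is a group whose invariant networks become universal at order $k$ and whose equivariant networks become universal only at order $k+1$. For outputs of order $r\le k/3$, the gap can be exactly $r$, which is the largest possible.

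## 1 Introduction

A learning task with a symmetry group $G$ is *invariant* if its answer ignores the action of $G$, and *equivariant* if its answer moves with the input. Networks for both kinds of tasks are usually made of the same layers, in which $G$ permutes the neurons. They differ only in their output. It is therefore natural to ask whether hidden layers that suffice for all invariant tasks also suffice for all equivariant tasks.

Sannai, Takai and Cordonnier (2024) give a general passage from one kind of task to the other. An equivariant map is determined by one coordinate $y$ in each output orbit, and this coordinate is invariant under $H=\mathrm{Stab}_G(y)$. They approximate it by an $H$-invariant network and recover the other coordinates from translated copies. The copies share their weights, so the number of free parameters does not grow. The hidden representations do grow: they are induced from $H$ to $G$, which multiplies every hidden orbit by the index $[G:H]$ (see their Remark 1 and Theorem 5).

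For $G=S_n$, this enlargement is unnecessary. Their construction has $n^2$ neurons per channel, although $n$ suffice (Segol and Lipman, 2020). For other groups, large hidden orbits are needed already for invariant tasks (Maron et al., 2019). Both facts leave room for a better construction, which would obtain equivariant universality at about the cost of invariant universality.

In this paper, we show that no such construction exists in general.

### 1.1 Contributions

- We construct groups of degree $n$ for which hidden orbits of size at most $n$ give invariant universality, while equivariant universality requires orbits of size $\Omega(n^2/\log^2 n)$. For these groups the induced construction is optimal up to an absolute constant, among all hidden permutation actions (Theorem 1).
- We show that the extra tensor order used by the induced construction is necessary at every order $k\ge2$. For outputs of order $r\le k/3$, all $r$ extra orders are necessary (Theorem 2). The smallest of our examples acts on $27$ points.

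### 1.2 Related work

**Symmetries and universal approximation.** Universality with large hidden representations was proved by Maron et al. (2019), Keriven and Peyré (2019) and Ravanbakhsh (2020). The obstructions of Maron et al. (2019) and Pál (2026) apply to invariant networks, so they do not separate the two kinds of tasks.

Azizian and Lelarge (2021) and Pacini et al. (2025) describe equivariant approximation through separation properties. The closest earlier separation concerns pointwise layers. They give invariant universality after pooling and a readout (Zaheer et al., 2017), but not equivariant universality (Segol and Lipman, 2020; Pacini et al., 2025). That gap disappears when all equivariant affine maps are allowed. To our knowledge, no separation was known for such unrestricted layers.

**Symmetric computation.** We take orbit size as a measure of complexity from the theory of symmetric circuits (Anderson and Dawar, 2017; Dawar et al., 2025). In the Weisfeiler–Leman hierarchy, one extra dimension suffices to pass from distinguishing all vertex-colored versions of a graph to determining its orbits (Kiefer et al., 2019). Identifying the uncolored graph is not enough (Kiefer et al., 2015). Our examples must separate the orbits of *all* colorings, because universality concerns every input.

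Encoding linear equations in a permutation group goes back to Cai et al. (1992), and our lower bounds resemble the width arguments of Ben-Sasson and Impagliazzo (1999). The distinction between checking a value and deriving it also underlies the separation of refutation-complete and propagation-complete formulas by Kučera and Savický (2020).

## 2 Preliminaries

All groups and $G$-sets are finite. For a $G$-set $X$, the group acts on $\mathbb R^X$ and $\mathbb C^X$ by $(\sigma\cdot f)(x)=f(\sigma^{-1}x)$. We use supremum norms and put $K=[0,1]^X$.

**Definition 1.** A *$G$-network* from $X$ to $Y$ is a map
$$\widehat F=\varphi_{L+1}\circ\rho\circ\varphi_L\circ\cdots\circ\rho\circ\varphi_1 .$$
Here $\varphi_j:\mathbb R^{Z_{j-1}}\to\mathbb R^{Z_j}$ is affine and $G$-equivariant, the $Z_j$ are $G$-sets with $Z_0=X$ and $Z_{L+1}=Y$, and $\rho:\mathbb R\to\mathbb R$ acts entrywise. The network is *invariant* if $Y$ is a point.

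The *hidden orbits* are the orbits of $Z_1,\dots,Z_L$. The *orbit size* is the largest cardinality of a hidden orbit. The network has *tensor order* at most $k$ if each hidden orbit is isomorphic to an orbit of $X^j$ for some $0\le j\le k$.

Channels are repeated orbits, so neither measure restricts width or depth. Our upper bounds use ReLU. Our lower bounds hold for every function $\rho$.

A family of networks is *universal* if it is dense in the continuous equivariant maps $K\to\mathbb R^Y$. Let $\mu^{\rm inv}(G)$ and $\mu^{\rm eq}(G)$ be the least bounds on orbit size that allow universality, for $Y$ a point and for $Y=X$ respectively. Define $\mathrm{ord}^{\rm inv}(G)$ and $\mathrm{ord}^{\rm eq}_r(G)$ in the same way for tensor order, with $Y=X^r$ in the second case.

The following proposition combines the construction of Sannai et al. with the standard device of marking points in the input (see also Goel et al., 2026). Appendix A contains a proof.

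**Proposition 1.** *Let $M$ be the largest size of an orbit of $X$. Then*
$$\mu^{\rm inv}(G)\le\mu^{\rm eq}(G)\le M\mu^{\rm inv}(G),\qquad 
\mathrm{ord}^{\rm inv}(G)\le \mathrm{ord}^{\rm eq}_r(G)\le \mathrm{ord}^{\rm inv}(G)+r .$$
*Moreover, $\mu^{\rm inv}$ and $\mathrm{ord}^{\rm inv}$ do not increase when $G$ is replaced by the stabilizer of a tuple in $X^r$.*

We will show that both upper bounds are sharp, using one criterion for universality and one against it.

### 2.1 A criterion for invariant universality

Let $\mathcal Z$ be a family of transitive $G$-sets containing the one-point set and the orbits of $X$. A map from $\mathbb R^X$ to a complex representation of $G$ is *$\mathcal Z$-computable* if it arises from the inclusion $\mathbb R^X\to\mathbb C^X$ by finitely many of these operations:

- composition with an equivariant linear map;
- direct sum;
- entrywise product of two maps into $\mathbb C^Z$, where $Z\in\mathcal Z$.

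**Lemma 1.** *If the $\mathcal Z$-computable invariant functions separate the $G$-orbits of $K$, then invariant ReLU networks with hidden orbits in $\mathcal Z$ are universal.*

*Proof.* List the products used by a computable function in the order in which they are formed. Each factor is an equivariant linear function of the input and the earlier products.

Store real and imaginary parts in separate channels. This is allowed because the real and imaginary parts of an equivariant matrix between permutation representations are equivariant. Approximate each product by applying the same shallow ReLU network at every point of $Z$ (Pinkus, 1999). Carry earlier values forward using $v=\rho(v)-\rho(-v)$. All values range over compact sets, so the real and imaginary parts of a computable invariant function are uniform limits of networks.

Polynomials in finitely many such functions can be approximated by adding layers of one-point orbits. They are dense in $C(K/G)$ by the Stone–Weierstrass theorem. ∎

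### 2.2 An obstruction to equivariant universality

Let $C$ be a central subgroup of $G$ that is a vector space over a prime field $\mathbb F_p$. Let $U$ be its dual space and let $\omega=e^{2\pi i/p}$. A vector $v$ in a complex representation has *type* $u\in U$ if
$$c\cdot v=\omega^{u(c)}v\quad\text{for all }c\in C.$$
Every representation is the direct sum of its subspaces of fixed type. These subspaces are $G$-stable because $C$ is central.

All points of a transitive $G$-set $Z$ have the same stabilizer in $C$. The types occurring in $\mathbb C^Z$ form the annihilator of this stabilizer, a subspace that we denote by $U_Z$.

**Lemma 2.** *Let $0\in B\subset U$, let $f_0\in\{0,1\}^X$, and let $O$ be an orbit of $Y$. Suppose that:*

1. *$f_0$ is a sum of vectors with types in $B$;*
2. *$B\cap U_O=\{0\}$;*
3. *some $C$-orbit in $O$ meets two different orbits of $\mathrm{Stab}_G(f_0)$.*

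*Then there is a $1$-Lipschitz equivariant map $F:K\to[0,1]^Y$ with the following property. If $B\cap U_Z$ is a subspace for every hidden orbit $Z$ of a $G$-network $\widehat F$, then*
$$\|\widehat F(f_0)-F(f_0)\|\ge\tfrac12 .$$

*Proof.* Call a vector *admissible* if it is a sum of vectors with types in $B$. Equivariant linear maps preserve types, and biases have type $0$. Hence equivariant affine maps preserve admissibility.

On a hidden orbit $Z$, the admissible vectors form an algebra containing the constants, because types add under multiplication. For $v\in\mathbb R^Z$, Lagrange interpolation expresses $\rho\circ v$ as a polynomial in $v$. Thus the activation also preserves admissibility. By (1) and (2), the output $\widehat F(f_0)$ is constant on every $C$-orbit in $O$.

By (3), the indicator $h\in\{0,1\}^Y$ of some orbit of $\mathrm{Stab}_G(f_0)$ takes both values on one of these $C$-orbits. Define, entrywise,
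$$F(f)=\max_{\sigma\in G}\,\bigl(1-\|f-\sigma\cdot f_0\|\bigr)\,\sigma\cdot h .$$
This map is equivariant and $1$-Lipschitz, with values in $[0,1]^Y$. Distinct translates of $f_0$ are at distance $1$, so $F(f_0)=h$. The bound follows. ∎

The constant network $\widehat F=\frac12$ has error at most $\frac12$. The networks in Lemma 2 therefore do no better than a constant.

## 3 The invariant-equivariant gap for arbitrary hidden actions

### 3.1 Warm up example with an odd cycle

We first explain the idea informally. Consider the equations
$$a_i+a_{i+1}=b_i\qquad(i\in\mathbb Z/d)$$
over $\mathbb F_3$, with $d$ odd, and let a group shift the unknowns $a_i$. Every choice of the $b_i$ has exactly one solution. Hence the $b_i$ alone carry no invariant information.

An invariant appears when the input also supplies a value for $a_0$. In that case we can compute $a_1,a_2,\dots$ in turn and compare the result with $a_0$ after one circuit. Each step involves only two neighboring unknowns.

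An equivariant network, however, may be asked to produce $a_0$ from the $b_i$ alone. Elimination then passes through expressions such as $a_0\pm a_j$ with $j$ far from $0$. We build a group in which storing such an expression requires a large orbit.

### 3.2 The quadratic gap

**Theorem 1.** *Let $w\ge2$ and $M=3^{w+2}$. There is a permutation group $G$ on a set $X$, with largest orbit of size $M$ and $3M\le|X|\le3M\log_3M$, such that:*

1. *Invariant ReLU networks of orbit size at most $3M$ are universal, both for $G$ and for every point stabilizer.*
2. *There is a $1$-Lipschitz equivariant map $F:K\to[0,1]^X$ on which every $G$-network of orbit size less than $M^2/27$ has uniform error at least $\frac12$.*

*Consequently,*
$$\frac{M}{81}\,\mu^{\rm inv}(G)\le\mu^{\rm eq}(G)\le M\,\mu^{\rm inv}(G).$$

We begin with the construction. Let $d$ be the odd number in $\{3w,3w+1\}$, and take indices modulo $d$. Define the windows
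$$W_i=\{i,i+1,\dots,i+w-1\}.$$
Let $A$ be the additive group of tuples $\ell=(\ell_i)_{i\in\mathbb Z/d}$, where $\ell_i:\mathbb F_3^d\to\mathbb F_3$ is affine and depends only on the coordinates in $W_i$. Let $G$ consist of the transformations of $\mathbb F_3^d\times\mathbb F_3^d$ given by
$$(s,\ell):\ (t,a)\longmapsto(t+s,\ a+\ell(t)),\qquad s\in\mathbb F_3^d,\ \ell\in A .$$
We identify $A$ with the subgroup $\{s=0\}$ and write $T$ for the subgroup $\{\ell=0\}$. The constant tuples form a central subgroup $C\cong\mathbb F_3^d$ of $G$.

The cube of every element is the identity, since $\ell(t)+\ell(t+s)+\ell(t+2s)=0$. The two products of $(s,\ell)$ and $(s',\ell')$ differ by the constant
$$\bigl(\ell(s')-\ell(0)\bigr)-\bigl(\ell'(s)-\ell'(0)\bigr)\in C. \tag{1}$$

Let $\delta_i$ be the coordinate forms on $C$. For $u=\sum_i u_i\delta_i\in U$, put
$$W(u)=\bigcup_{u_i\ne0}W_i .$$
If $u\neq0$, the action descends along $(t,a)\mapsto(t|_{W(u)},u(a))$ to a transitive action on
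$$X_u=\mathbb F_3^{W(u)}\times\mathbb F_3,$$
and $U_{X_u}=\mathbb F_3u$. We set $\varepsilon_i=\delta_i+\delta_{i+1}$ and
$$X=X_{\delta_0}\sqcup X_{\varepsilon_0}\sqcup\dots\sqcup X_{\varepsilon_{d-1}} .$$
The first orbit has size $M/3$ and the others have size $M$. Thus $|X|=(d+\frac13)M$, which lies in the stated range.

Since $d$ is odd,
$$\ell_i+\ell_{i+1}=0\ \text{ for all }i\quad\Longrightarrow\quad\ell=0. \tag{2}$$
The windows cover all indices, so (2) shows that the action on $X$ is faithful.

The next two lemmas show that $|W(u)|$ controls the cost of working with type $u$.

**Lemma 3.** *If $Z$ is a transitive $G$-set and $0\ne u\in U_Z$, then $|Z|\ge3^{|W(u)|+1}$.*

*Proof.* Let $R\subset\mathbb C^Z$ be the subspace of type $u$. Every $C$-orbit in $Z$ has at least three points and contributes one dimension to $R$. Hence $\dim R\le|Z|/3$.

The abelian group $A$ has a common eigenvector $v\in R$, with character $\psi$. For $s\in T$, the vector $s\cdot v\in R$ is an eigenvector with character
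$$\ell\longmapsto\psi\bigl(\ell(\cdot+s)\bigr)=\psi(\ell)\,\omega^{u(\ell(s)-\ell(0))}.$$
Given $j\in W(u)$, choose $i$ with $u_i\neq0$ and $j\in W_i$. Evaluating the character at the tuple whose only nonzero entry is $\ell_i(t)=t_j$ determines $s_j$. So $R$ contains at least $3^{|W(u)|}$ different characters of $A$. ∎

For the rest of this section, "computable" refers to the family of all transitive $G$-sets of size at most $3^{w+3}=3M$.

**Lemma 4.** *Let $\Phi$ and $\Phi'$ be computable maps into representations $R$ and $R'$ whose vectors all have type $u$ and $u'$ respectively. If $|W(u)\cup W(u')|\le w+1$, then $\Phi\otimes\Phi'$ is computable.*

*Proof.* Put $J=W(u)\cup W(u')$ and $D=\{(s,\ell):s|_J=0\}$. This subgroup has index $3^{|J|}$. By (1), both $u$ and $u'$ vanish on its commutators. Hence $D$ acts on $R$ and $R'$ by commuting operators whose cubes are the identity. The duals of $R$ and $R'$ therefore have bases of common eigenvectors for $D$.

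Take one functional $\lambda$ and one functional $\lambda'$ from these bases. The subgroup $E\subset D$ fixing both has index at most $9$ in $D$, so $|G/E|\le3^{w+3}$. The formulas
$$\alpha(v)(\sigma E)=\lambda(\sigma^{-1}v),\qquad \alpha'(v')(\sigma E)=\lambda'(\sigma^{-1}v')$$
define equivariant linear maps into $\mathbb C^{G/E}$. Thus the entrywise product $\alpha(\Phi)\alpha'(\Phi')$ is computable.

The direct sum of these products over all pairs $(\lambda,\lambda')$ equals $\Xi(\Phi\otimes\Phi')$ for an equivariant linear map $\Xi$. Its entries at the identity cosets are the functionals $\lambda\otimes\lambda'$, so $\Xi$ is injective. Averaging a left inverse of $\Xi$ over $G$ gives an equivariant left inverse, which recovers $\Phi\otimes\Phi'$. ∎

*Proof of Theorem 1(1).* For $u\in\{\delta_0,\varepsilon_0,\dots,\varepsilon_{d-1}\}$, decompose the real input on $X_u$ as
$$f|_{X_u}=f_u^0+v_u+\overline{v_u},$$
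where the terms have types $0$, $u$ and $-u$. Each term is an equivariant linear function of $f$, hence computable.

By Lemma 4, the maps $v_u\otimes\overline{v_u}$ and $v_u^{\otimes3}$ are computable. So is
$$\Gamma=v_{\delta_0}\otimes\overline{v_{\varepsilon_0}}\otimes v_{\varepsilon_1}\otimes\overline{v_{\varepsilon_2}}\otimes\cdots\otimes\overline{v_{\varepsilon_{d-1}}}\otimes v_{\delta_0}.$$
Indeed, its successive partial products have types
$$\delta_0,\ -\delta_1,\ \delta_2,\ \dots,\ \delta_{d-1},\ -\delta_0,\ 0,$$
so each multiplication involves at most two consecutive windows.

Let $\Theta$ be the direct sum of $\Gamma$ and all the maps $f_u^0$, $v_u\otimes\overline{v_u}$ and $v_u^{\otimes3}$. It is computable and has type $0$. We claim that
$$\Theta(f')=\Theta(f)\quad\Longrightarrow\quad f'\in C\cdot f. \tag{3}$$

Equality of $v_u\otimes\overline{v_u}$ shows that $v_u(f')$ and $v_u(f)$ differ by a scalar of modulus one. Equality of the cubes then gives
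$$v_u(f')=\omega^{\beta_u}v_u(f)\quad\text{for some }\beta_u\in\mathbb F_3 .$$
It remains to find $c\in C$ with $u(c)=\beta_u$ whenever $v_u(f)\ne0$.

The forms $\varepsilon_i$ are a basis of $U$ by (2). Up to a scalar, the only relation among our $d+1$ forms is therefore
$$2\delta_0-\sum_{i=0}^{d-1}(-1)^i\varepsilon_i=0,$$
and it involves every one of them. If some $v_u(f)$ vanishes, the remaining equations are independent and can be solved. Otherwise $\Gamma(f)\neq0$, and $\Gamma(f')=\Gamma(f)$ gives
$$2\beta_{\delta_0}-\sum_{i=0}^{d-1}(-1)^i\beta_{\varepsilon_i}=0.$$
Again the equations can be solved. This proves (3).

Lemma 4 shows that all tensor powers of $\Theta$ are computable. Hence so is every homogeneous $G$-invariant polynomial in $\Theta$ of positive degree. Such polynomials separate the orbits of a finite group: interpolate the values $0$ and $1$ on two orbits, average over the group, and take homogeneous parts.

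If all computable invariants agree at $f$ and $f'$, it follows that $\Theta(f')=\Theta(\sigma\cdot f)$ for some $\sigma\in G$. By (3), $f'\in G\cdot f$. Lemma 1 gives universality for $G$, and Proposition 1 gives it for the stabilizers. ∎

*Proof of Theorem 1(2).* Let $\operatorname{dist}$ be the distance on the cycle $\mathbb Z/d$. Call $u\in U$ *narrow* if any two indices in its support are at distance less than $w$. If $u$ is not narrow, then $W(u)$ contains two disjoint windows. By Lemma 3, an orbit of size less than $3^{2w+1}=M^2/27$ therefore carries only narrow types.

Define
$$\chi_i(u)=\sum_j(-1)^{\operatorname{dist}(i,j)}u_j,\qquad 
B=\{u\text{ narrow}:\ \chi_i(u)=0\text{ for all }i\in\operatorname{supp}u\}.$$

Suppose three indices are pairwise at distance less than $w$. The three shortest signed displacements around them sum to a multiple of $d$. This sum has absolute value less than $3w\le d$, so it is zero. The sum of the three distances is therefore even. It follows that
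$$\chi_{i'}(u)=\pm\chi_i(u)\quad\text{if }\operatorname{supp}u\cup\{i,i'\}\text{ has diameter less than }w. \tag{4}$$

We next show that
$$u,v\in B\ \text{ and }\ u+v\text{ narrow}\quad\Longrightarrow\quad u+v\in B. \tag{5}$$
If the supports of $u$ and $v$ share an index $i$, then $\chi_i(u+v)=0$. The set $\operatorname{supp}(u+v)\cup\{i\}$ has diameter less than $w$, so (4) gives $u+v\in B$. If the supports are disjoint, their union is $\operatorname{supp}(u+v)$. Then (4) gives $\chi_i(u)=\chi_i(v)=0$ for every $i$ in this union. This proves (5).

Consequently, $B\cap U_Z$ is a subspace whenever $|Z|<M^2/27$.

Let $f_0$ vanish on $O=X_{\delta_0}$. On each $X_{\varepsilon_i}$, let it be the indicator of the points whose last coordinate is $0$. We check the three hypotheses of Lemma 2.

1. The types of $f_0$ are $0$ and $\pm\varepsilon_i$, all of which lie in $B$.
2. We have $\pm\delta_0\notin B$, so $B\cap U_O=\{0\}$.
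3. An element $(s,\ell)$ fixes $f_0$ exactly when $\ell_i+\ell_{i+1}=0$ for all $i$. By (2), $\mathrm{Stab}_G(f_0)=T$. This subgroup preserves the last coordinate on $O$, while $C$ changes it.

Lemma 2 now supplies $F$. The final inequalities of the theorem follow from its two parts and Proposition 1. ∎

### 3.3 On the scope of the lower bound

**Remark 1.** With $n=|X|$, Theorem 1 gives
$$\mu^{\rm inv}(G)\le n,\qquad \mu^{\rm eq}(G)\ge\frac{n^2}{243\,(\log_3n)^2}.$$
Applied to the invariant networks of part (1), the construction of Sannai et al. has orbit size at most $3M^2$. No other choice of hidden permutation actions improves this bound by more than a factor of $81$.

**Remark 2.** Part (2) remains true if a layer may also apply an arbitrary equivariant bilinear map to earlier layers, such as a matrix product or a tensor contraction. Such a map sends types $u,v$ to type $u+v$. The result vanishes unless $u+v$ occurs in the receiving layer, in which case $u+v$ is narrow. By (5), admissibility is again preserved.

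## 4 The case of tensor networks

For tensor order, the upper bound of Proposition 1 is attained exactly.

**Theorem 2.** *Suppose that $r=1$ and $k\ge2$, or that $r\ge2$ and $k\ge3r$. There is an abelian permutation group $G$ of degree $O(k^3)$ with*
$$\mathrm{ord}^{\rm inv}(G)=k,\qquad \mathrm{ord}^{\rm eq}_r(G)=k+r .$$
*Moreover, there is a $1$-Lipschitz equivariant map $K\to[0,1]^{X^r}$ on which every network of order less than $k+r$ has uniform error at least $\frac12$.*

By Proposition 1, it suffices to prove $\mathrm{ord}^{\rm inv}(G)\le k$ and the last assertion. We first reduce both to linear algebra.

### 4.1 Groups defined by linear equations

Take symbols $x_1,\dots,x_q$ and disjoint nonempty blocks $P_j$ of further symbols. Let $P$ be the union of the blocks and let $S$ be the set of all symbols. Fix a matrix $\Lambda$ over $\mathbb F_p$ with one row for each block and $q$ columns. The *relations* are the formal combinations
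$$R(\gamma)=\sum_j\gamma_j\Bigl(\sum_{\pi\in P_j}\pi-\sum_i\Lambda_{ji}x_i\Bigr)\in\mathbb F_p^S .$$
Let $U$ be the quotient of $\mathbb F_p^S$ by the relations. The $x_i$ are independent in $U$, because every nonzero relation involves $P$.

Let $G=C$ be the dual of $U$. It acts faithfully on $X=S\times\mathbb F_p$ by
$$c\cdot(s,b)=(s,b+s(c)).$$
If the symbols occurring in a tuple of points form the set $J$, then its orbit $Z$ has $U_Z=\langle J\rangle$, the span of $J$ in $U$.

For $S'\subset S$, define the *$k$-derivable* elements of $\mathbb F_p^{S'}$ by two rules:

- Every multiple of a symbol in $S'$ is derivable.
- If $\eta$ and $\eta'$ are derivable, and their images both lie in $\langle J\rangle$ for some $J\subset S$ with $|J|\le k$, then $\eta+\eta'$ is derivable.

By induction, scalar multiples of derivable elements are derivable.

**Lemma 5.** *Suppose that, for every $S'\subset S$, each relation supported in $S'$ is a sum of relations that are $k$-derivable in $\mathbb F_p^{S'}$. Then $\mathrm{ord}^{\rm inv}(G)\le k$.*

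*Proof.* We apply Lemma 1 to the orbits of $X^0,\dots,X^k$. The Fourier coefficient
$$z_{s,\lambda}(f)=\sum_b\omega^{\lambda b}f(s,b)\qquad(0\le\lambda<p)$$
is a computable scalar map of type $\lambda s$. Two computable scalar maps with types in $\langle J\rangle$, where $|J|\le k$, have a computable product. To form it, embed them as multiples of characters in $\mathbb C^Z$, where $U_Z=\langle J\rangle$.

Suppose all computable invariants agree at $f$ and $f'$. These include $z_{s,0}$ and $z_{s,\lambda}^p$. Hence the same coefficients vanish at $f$ and $f'$, and the others differ by powers of $\omega$.

Let $S'$ consist of the symbols $s$ with $z_{s,\lambda}(f)\ne0$ for some $\lambda\ne0$. For $s\in S'$, raise one such coefficient to the power $\lambda^{-1}\bmod p$. This gives a computable map $\zeta_s$ of type $s$ with $\zeta_s(f)\ne0$. Write $\zeta_s(f')=\omega^{\beta_s}\zeta_s(f)$. The invariants $z_{s,\lambda}\zeta_s^{p-\lambda}$ show that
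$$z_{s,\lambda}(f')=\omega^{\lambda\beta_s}z_{s,\lambda}(f)\quad\text{for every }\lambda .$$

By induction, each derivable $\eta$ gives a computable monomial in the $\zeta_s$ whose exponents are congruent to $\eta$ modulo $p$. If $\eta$ is a relation, this monomial is invariant and nonzero at $f$. Hence $\sum_s\eta_s\beta_s=0$.

By hypothesis, this equation holds for every relation supported in $S'$. So $s\mapsto\beta_s$ extends to a linear functional $c$ on $U$. Fourier inversion gives $f'=c\cdot f$. ∎

Let $B_\kappa\subset U$ be the set of combinations of at most $\kappa$ symbols of $P$.

**Lemma 6.** *Let $\kappa\geq 1$ and $I=\{x_1,\dots,x_r\}$. Suppose that $B_\kappa\cap\langle J\rangle$ is a subspace whenever $|J|\le\kappa$, and that*
$$B_\kappa\cap\langle I\rangle=\{0\},\qquad\langle P\rangle\cap\langle I\rangle\ne\{0\}.$$
*Then there is a $1$-Lipschitz equivariant map $K\to[0,1]^{X^r}$ on which every network of order at most $\kappa$ has uniform error at least $\frac12$.*

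*Proof.* Apply Lemma 2 with $B=B_\kappa$, with $f_0$ the indicator of $P\times\{0\}$, and with $O$ the orbit of $((x_1,0),\dots,(x_r,0))$. The first two hypotheses are immediate.

The stabilizer of $f_0$ is the annihilator of $\langle P\rangle$. A nonzero element of $\langle P\rangle\cap\langle I\rangle$ thus defines a nonconstant function on $O$ that this stabilizer preserves. Since $C=G$ is transitive on $O$, the third hypothesis holds. ∎

### 4.2 Order two: an example on 27 points

*Proof of Theorem 2 for $(k,r)=(2,1)$.* Take $p=q=3$ and blocks $P_i=\{\pi_i,\pi_i'\}$, with relations generated by
$$\pi_i+\pi_i'-x_i-x_{i+1}\qquad(i\in\mathbb Z/3).$$
Then $|X|=27$, and $\Lambda$ is invertible.

We first verify Lemma 5. Let $R(\gamma)\ne0$ be supported in $S'$. The edges $\{i,i+1\}$ with $\gamma_i\ne0$ form a connected subgraph of a triangle. Since $\gamma\Lambda\ne0$, some vertex $i$ of this subgraph has $x_i\in S'$.

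For each vertex $i$ of the subgraph, we construct a $2$-derivable element $\eta_i$ with image $x_i$. If $x_i\in S'$, take $\eta_i=x_i$. Reach each remaining vertex $i$ across an edge $j$ of the subgraph from a vertex $i'$ already treated, and take $\eta_i=\pi_j+\pi_j'-\eta_{i'}$. Then
$$R(\gamma)=\sum_{\gamma_i\ne0}\gamma_i(\pi_i+\pi_i'-\eta_i-\eta_{i+1}),$$
because $\gamma_{i-1}+\gamma_i=0$ whenever $x_i\notin S'$. Every summand is a $2$-derivable relation. Thus $\mathrm{ord}^{\rm inv}(G)\le2$.

We now verify Lemma 6 with $\kappa=2$. The set $P$ is a basis of $U$. With $e_i=\pi_i+\pi_i'$, we have
$$x_i=2(e_i-e_{i+1}+e_{i+2}),$$
which involves all six basis vectors. If $|J|\le2$ and $J$ contains at most one $x$-symbol, it follows that $B_2\cap\langle J\rangle=\langle J\cap P\rangle$.

If $J=\{x_i,x_{i+1}\}$, every element of $\langle J\rangle$ is a combination of the $e_j$. It lies in $B_2$ only if it is a multiple of a single $e_j$. Hence $B_2\cap\langle J\rangle=\mathbb F_3e_i$.

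Finally, $\pm x_1\in\langle P\rangle\setminus B_2$. All hypotheses of Lemma 6 hold. ∎

### 4.3 Higher orders

*Proof of Theorem 2 for $k\ge3r$.* Put $q=k+r$ and take $k+1$ blocks of size $m=k-r$. Choose a prime $p$ between $q+k+1$ and $2(q+k+1)$. Then
$$|X|=p\bigl(q+(k+1)m\bigr)=O(k^3).$$

Let $\Lambda_{ji}=(a_j-b_i)^{-1}$, where the $a_j$ and $b_i$ are distinct elements of $\mathbb F_p$. Every square submatrix of this Cauchy matrix is invertible. So if $\gamma$ has $g\ge1$ nonzero entries, then $\gamma\Lambda$ has at most $g-1$ zero entries. In other words,
$$R(\gamma)\text{ involves at least }q-g+1\text{ of the symbols }x_i. \tag{6}$$

We first verify Lemma 5. Let $R(\gamma)\neq0$ be supported in $S'$. Since $g\le k+1$, we can choose by (6) a set $N$ of $r$ indices $i$ with $x_i\in S'$. For each $j$ with $\gamma_j\ne0$, the combination
$$\gamma_j\Bigl(\sum_{\pi\in P_j}\pi-\sum_{i\in N}\Lambda_{ji}x_i\Bigr)$$
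uses $m+r=k$ symbols of $S'$, so it is derivable. Its image lies in the span of the $k$ symbols $x_i$ with $i\notin N$. Within this span we may add all these combinations and the remaining nonzero terms of $R(\gamma)$. Thus $R(\gamma)$ is derivable, and $\mathrm{ord}^{\rm inv}(G)\le k$.

For Lemma 6, put $\kappa=q-1$. We claim that
$$B_\kappa\cap\langle J\rangle=\langle J\cap P\rangle\qquad\text{whenever }|J|\le\kappa. \tag{7}$$
The right side is contained in the left. An element of the left side has a representative $\eta$ supported in $J$, and a representative $\eta'$ supported on at most $\kappa$ symbols of $P$. Write $\eta'-\eta=R(\gamma)$. If $\gamma=0$, we are done.

Otherwise, let $g$ be the number of nonzero entries of $\gamma$. By (6), the set $J$ contains at least $q-g+1$ of the $x_i$, and hence at most $g-2$ symbols of $P$. In particular, $g\ge2$. The relation involves $gm$ symbols of $P$, so $\eta'$ involves at least
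$$gm-(g-2)\ \ge\ 2m\ =\ 2k-2r\ \ge\ k+r\ >\ \kappa$$
symbols. This contradiction proves (7). Taking $J=I$ also gives $B_\kappa\cap\langle I\rangle=\{0\}$.

Finally, $\Lambda$ has $k+1$ rows, so there is $\gamma\neq0$ for which the last $k$ entries of $\gamma\Lambda$ vanish. By (6), $\sum_i(\gamma\Lambda)_ix_i$ is then a nonzero element of $\langle P\rangle\cap\langle I\rangle$. Lemma 6 completes the proof. ∎

## 5 Conclusion

Hidden representations that suffice for every invariant task need not suffice for equivariant tasks, even when all equivariant affine layers are available. In the worst case, the additional cost is the one paid by the decomposition of Sannai, Takai and Cordonnier. It is a factor comparable to the size of the output orbit for general hidden actions, and exactly the order of the output for tensor networks in the range of Theorem 2.

Our results concern uniform approximation and the size of individual hidden orbits. We do not bound the number of hidden orbits used by the invariant networks. Theorem 2 also leaves two ranges open: whether a gap can occur at $k=1$, and whether the full gap $r\ge2$ can occur when $k<3r$.

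## Appendix A. Proof of Proposition 1

**The lower bounds.** Given a continuous invariant function, approximate the equivariant map that repeats it in every coordinate. Averaging the outputs gives an invariant network with the same hidden layers.

**Passing to a stabilizer.** Let $y=(y_1,\dots,y_r)\in X^r$ and $H=\mathrm{Stab}_G(y)$. Define
$$m_y(x)=\sum_{j:\,y_j=x}2^j,\qquad\iota(f)=2^{-r-1}(f+m_y).$$
The stabilizer of $m_y$ is $H$. The map $\iota:K\to K$ is affine, injective and $H$-equivariant.

If $\sigma\cdot\iota(f)=\iota(f')$, then the entries of $\sigma\cdot m_y-m_y$ are even integers in $[-1,1]$. Hence $\sigma\in H$ and $f'=\sigma\cdot f$. A continuous $H$-invariant function $\widetilde F$ therefore defines a continuous $G$-invariant function
$$\sigma\cdot\iota(f)\longmapsto\widetilde F(f)$$
on the compact set $G\cdot\iota(K)$. Extend this function to $K$ by Tietze's theorem, average over $G$, and approximate the result by a $G$-invariant network. Composing with $\iota$ gives an $H$-network approximating $\widetilde F$. Its hidden $H$-orbits lie inside the original $G$-orbits, so neither orbit size nor tensor order increases.

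**Inducing to $G$.** This step is the construction of Sannai et al. Let $F$ be a continuous equivariant map and let $y$ be an output coordinate with stabilizer $H$. Approximate the $H$-invariant function $F(\cdot)(y)$ by an $H$-network $N$ with affine maps $\varphi_j$ and hidden sets $Z_j$.

Replace $Z_j$ by $G\times_HZ_j$. Real functions on this set correspond to maps
$$v:G\to\mathbb R^{Z_j}\quad\text{with}\quad v(\sigma h)=h^{-1}\cdot v(\sigma)\ \text{ for } h\in H.$$
Use $f\mapsto(\sigma\mapsto\varphi_1(\sigma^{-1}\cdot f))$ as the first affine map, and $v\mapsto\varphi_j\circ v$ for the later ones. These maps are $G$-equivariant. The output at $\sigma y$ is $N(\sigma^{-1}\cdot f)$. It approximates
$$F(\sigma^{-1}\cdot f)(y)=F(f)(\sigma y)$$
with the same uniform error.

A hidden $H$-orbit $Z$ becomes a $G$-orbit of size $[G:H]\,|Z|$. When $y\in X$, this is at most $M|Z|$. When $y\in X^r$ and $Z=Hz\subset X^j$, the new orbit is isomorphic to $G\cdot(y,z)\subset X^{r+j}$.

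Finally, carry out this construction for one point $y$ in each output orbit and place the networks side by side. Their depths can be made equal before induction by appending scalar layers $v=\rho(v)-\rho(-v)$. This proves both upper bounds. ∎
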